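# Reasoning About Infinite Causal Models, Finitely Many Variables at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Peters (2022) axiomatized *generalized structural equations models* (GSEMs), together with the subclasses defined by coherence, acyclicity, and existence or uniqueness of outcomes. We give a short proof of their soundness and completeness theorem. Soundness comes from exchanging two values. For completeness, we build a model on finitely many variables and pad it with default values. The proof also covers uncountable languages. The printed statement needs two repairs, one to the acyclicity axiom and one concerning the allowed interventions; we show by example that it is false without them.

## 1 Introduction

A causal model of a process that unfolds in continuous time needs a variable for every instant, and these variables usually have infinitely many values. The classical axiomatizations of structural equations models (Galles and Pearl 1998; Halpern 2000) allow for neither. Peters and Halpern (2021) introduced GSEMs to describe such processes. A GSEM has no equations; it simply lists the possible outcomes of each allowed intervention. Halpern and Peters (2022), henceforth HP, gave axioms for GSEMs. Their main result (Theorem 6.2; all our references are to the arXiv version) says that a basic system is sound and complete, and that four further axioms, in any combination, capture four corresponding properties of GSEMs. Our aim is to prove this more simply.

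HP's proof, the only one we know of, has two difficult parts. The first is the soundness of a rule called D2⁺. They modify a model by merging one value into another, and need a long case analysis to show that the result is coherent. We *exchange* the two values instead. Exchanging values is an isomorphism, so the case analysis disappears.

The second is completeness. HP build a canonical model on all the variables of the language at once. No formula describes an outcome of that model, so they introduce "acceptable" maximal consistent sets, obtain outcomes as limits of conjunctions, and use König's lemma to order the variables. (The last step treats the set of predecessors of a variable as finite, which it need not be.) We keep only finitely many variables, chosen according to the formula to be satisfied. An outcome is then described by one formula, and each axiom directly expresses the property that it is meant to capture. One padding construction then handles all remaining variables, values, and interventions. We need no acceptable sets, limit outcomes, or compactness argument. Nor do we need the language to be countable, which confirms an expectation of HP.

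Several ingredients come from earlier work. Ibeling and Icard (2019, Theorem 2) restrict to the variables of a formula and give the others default values, for acyclic models with binary variables, unique outcomes, and finite interventions. Adding witnesses one at a time is the method of Henkin (1949), and using D2⁺ to find them is HP's idea. We order a finite set of variables just as HP do for finite GSEMs (their Theorem 5.3). Exchanging names is the familiar way to justify a rule with a freshness condition; HP use a syntactic form of it for finite ranges (their Proposition 6.1).

We cannot prove the theorem literally as printed, because it is false. One box in the acyclicity axiom must be a diamond. In addition, coherence and acyclicity require some assumption about the allowed interventions. HP's proof adds, changes, and deletes the setting of a variable without checking that the resulting intervention is allowed. We assume less than closure under these operations. Of HP's sixteen systems, the four that involve neither coherence nor acyclicity need no assumption. For each of the other twelve, the unrestricted statement fails (Appendix B).

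## 2 GSEMs: a review

A *signature* $\mathcal S=(\mathcal U,\mathcal V,\mathcal R,\mathcal I)$ consists of exogenous variables $\mathcal U$, endogenous variables $\mathcal V$, a nonempty range $\mathcal R(X)$ for each variable $X$, and a set $\mathcal I$ of *allowed* interventions. Any of these sets may be infinite. A *context* is an assignment to $\mathcal U$. An *intervention* is a partial assignment to $\mathcal V$, possibly infinite, which we view as a set of pairs.

For partial assignments $p$ and $q$, let $p;q$ agree with $q$ where $q$ is defined, and with $p$ elsewhere. We write $p[\vec Y]$ for the restriction of $p$ to $\vec Y$, and use the same notation for sets of assignments. Two interventions *agree* at a variable if both leave it unset or both give it the same value. They are *close* if they agree at all but finitely many variables. They are *$X$-variants* if both set $X$ and they agree at every other variable.

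A *GSEM* $M$ associates with each context $\mathbf u$ and each $I\in\mathcal I$ a set $M(\mathbf u,I)$ of *outcomes*, which are assignments to $\mathcal V$ that extend $I$. We consider four properties, each required to hold in every context $\mathbf u$.

- *Coherence:* if $I\subseteq J$ are allowed and $J-I$ is finite, then every outcome of $I$ that extends $J$ is an outcome of $J$.
- *Acyclicity:* there is a total order $\prec$ on $\mathcal V$ such that $M(\mathbf u,I)[\mathcal V_{\prec X}]=M(\mathbf u,I')[\mathcal V_{\prec X}]$ for all $X$ and all allowed $X$-variants $I,I'$. Here $\mathcal V_{\prec X}=\{Y\in\mathcal V:Y\prec X\}$.
- *At least one outcome:* $|M(\mathbf u,I)|\ge1$ for all $I\in\mathcal I$.
- *At most one outcome:* $|M(\mathbf u,I)|\le1$ for all $I\in\mathcal I$.

The language $\mathcal L$ is determined by a set $\vec W\subseteq\mathcal V$ of *named variables*, sets $\mathcal R'(X)\subseteq\mathcal R(X)$ of *named values* for $X\in\vec W$, and a set $\mathcal I'\subseteq\mathcal I$ of *named interventions*. Following HP, we require that:

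- $\mathcal R'(X)=\mathcal R(X)$ if $\mathcal R(X)$ is finite, and $\mathcal R'(X)$ is infinite otherwise;
- named interventions use only named variables and values;
- an allowed intervention that uses only named variables and values, and is close to a named intervention, is itself named.

HP also require all these sets to be countable. We do not.

An *event* is a Boolean combination of *primitive events* $X=x$, with $X$ and $x$ named. For finite $\vec Y$, we write $\vec Y=\vec y$ for the obvious conjunction and $\vec Y\ne\vec y$ for its negation. A *formula* is a Boolean combination of expressions $[I]\psi$, where $I\in\mathcal I'$ and $\psi$ is an event. We have $(M,\mathbf u)\models[I]\psi$ if every outcome in $M(\mathbf u,I)$ satisfies $\psi$, and $\langle I\rangle\psi$ abbreviates $\neg[I]\neg\psi$. A formula is *valid* in a class of GSEMs if it holds in every context of every member.

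A formula *mentions* the value $x$ of $X$ if it contains the primitive event $X=x$ or an intervention setting $X$ to $x$. It mentions only finitely many values of each variable.

## 3 Axioms for GSEMs

Below, $\psi$ and $\psi'$ are events and $\theta$ and $\theta'$ are formulas. Only instances that belong to $\mathcal L$ are included. HP's basic system consists of the following axioms and rules.

- **D0.** All instances of propositional tautologies.
- **D1.** $[I](X=x\Rightarrow X\ne x')$, if $x\ne x'$. (functionality)
- **D2.** $[I]\bigvee_{x\in\mathcal R(X)}X=x$, if $\mathcal R(X)$ is finite. (definiteness)
- **D4.** $[I](X=x)$, if $I$ sets $X$ to $x$. (effectiveness)
- **D7.** $([I]\psi\wedge[I](\psi\Rightarrow\psi'))\Rightarrow[I]\psi'$. (distribution)
- **D8.** $[I]\psi$, if $\psi$ is a propositional tautology. (generalization)
- **MP.** From $\theta$ and $\theta\Rightarrow\theta'$, infer $\theta'$.
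- **D2⁺.** From $\theta\Rightarrow\bigwedge_{x\in S}[I](\psi\Rightarrow X\ne x)$, infer $\theta\Rightarrow[I]\neg\psi$. Here $S\subseteq\mathcal R'(X)$ is finite, contains every value of $X$ mentioned in the conclusion, and contains an unmentioned named value if one exists.

There are four optional axioms, one for each property in Section 2.

- **D3.** $\langle I\rangle(X=x\wedge\psi)\Rightarrow\langle I;X\gets x\rangle\psi$. (coherence)
- **D6⁺.** $\bigvee_{X\in\vec Y}\neg(X\leadsto\vec Y_{-X})$. (acyclicity)
- **D10(a).** $\langle I\rangle\mathit{true}$. (at least one outcome)
- **D10(b).** $\langle I\rangle\psi\Rightarrow[I]\psi$. (at most one outcome)

An instance of D6⁺ is given by a finite nonempty set $\vec Y\subseteq\vec W$, a finite set of named values for each variable in $\vec Y$, and a finite set of named interventions. We write $\vec Y_{-X}$ for $\vec Y-\{X\}$. The formula $X\leadsto\vec Y_{-X}$ is the disjunction of all formulas of $\mathcal L$ of the form

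$$\langle I;X\gets x\rangle(\vec Y_{-X}=\vec y)\ \wedge\ [I;X\gets x'](\vec Y_{-X}\ne\vec y),\tag{1}$$

with $I$, $x$, $x'$, and the entries of $\vec y$ taken from these finite sets.

Our presentation departs from HP's in three places.

- D4 is stated one variable at a time. This is equivalent for finite $I$, and is still a formula for infinite $I$.
- In (1) and in the definition of acyclicity, HP write $I;X\gets x$ without asking whether it is allowed. We include exactly the comparisons in which both interventions are allowed.
- HP print a box in place of the diamond in (1). The two versions are equivalent given both D10(a) and D10(b). Otherwise the printed version is unsound or incomplete (Example B.1).

## 4 Soundness and completeness

For $A\subseteq\{\text{D3},\text{D6}^+,\text{D10(a)},\text{D10(b)}\}$, let $AX_A$ be the basic system together with $A$. Let $\mathcal G^A$ be the class of GSEMs over $\mathcal S$ with the corresponding properties.

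Coherence and acyclicity relate different interventions, so for them it matters which interventions are allowed. We use the following conditions.

- **C1.** If $X$ is named, every $X$-variant of an allowed intervention is allowed.
- **C2.** If $I\subseteq J$ are allowed and $J-I$ is finite, then $J$ can be reached from $I$ through allowed interventions by setting one new variable at a time.
- **C3.** For each named $K$ there is a finite $E_K\subseteq\vec W$ with this property: if $J\in\mathcal I$ is close to $K$, and $\vec Z$ is finite with $E_K\subseteq\vec Z\subseteq\vec W$, then the intervention that agrees with $J$ on $\vec Z$ and with $K$ elsewhere is allowed.

All three hold trivially if $\mathcal I$ is closed under adding, changing, and deleting the setting of one variable, as HP's proof presumes. They also hold in other cases, for example when only some variables can be manipulated, or when at most $k$ can be set at once.

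**Theorem 4.1:** *Let $A\subseteq\{\mathrm{D3},\mathrm{D6}^+,\mathrm{D10(a)},\mathrm{D10(b)}\}$. If $A$ contains D3 or D6⁺, assume C1–C3. Then $AX_A$ is sound and complete for $\mathcal G^A$ over $\mathcal L$, whether or not $\mathcal L$ is countable.*

None of C1–C3 can be deleted from the theorem (Appendix B), although we do not claim that they are necessary for each individual signature. The theorem follows from three statements, which are proved in Appendix A.

**Proposition 4.2:** *$AX_A$ is sound for $\mathcal G^A$ if $\mathrm{D3}\notin A$ or C1 holds.*

For completeness, fix a formula $\varphi$ that is *consistent*, meaning that $\neg\varphi$ is not provable in $AX_A$. We must satisfy $\varphi$ in $\mathcal G^A$. Choose a finite set $\vec Z\subseteq\vec W$ that contains

- (a) the variables in the events of $\varphi$;
- (b) every variable at which two close interventions of $\varphi$ disagree; and
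- (c) if C3 is assumed, the set $E_K$ for each intervention $K$ of $\varphi$.

For $X\in\vec Z$, let $Q(X)=\mathcal R'(X)$ if this set is countable. Otherwise let $Q(X)$ be a countably infinite subset of $\mathcal R'(X)$ containing the values of $X$ mentioned in $\varphi$. A *state* is an assignment $s$ to $\vec Z$ with $s[X]\in Q(X)$ for each $X$. Since $\vec Z$ is finite, the event $\vec Z=s$ describes $s$ completely.

An event is *local* if each of its primitive events $X=x$ has $X\in\vec Z$ and $x\in Q(X)$. An intervention is *local* if it is named, agrees outside $\vec Z$ with some intervention of $\varphi$, and sets variables $X\in\vec Z$ only to values in $Q(X)$. A formula is *local* if its events and interventions are. Thus $\varphi$ is local, and there are only countably many local formulas.

A *table* $G$ assigns a set $G(I)$ of states to each local intervention $I$. Local formulas are evaluated in $G$ just as in a GSEM, with $G(I)$ in place of $M(\mathbf u,I)$.

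**Lemma 4.3:** *There is a table in which $\varphi$ and all provable local formulas are true.*

**Lemma 4.4:** *If there is such a table, then $\varphi$ is satisfied in a member of $\mathcal G^A$.*

The table consists of witnesses supplied by D2⁺. The GSEM is obtained by filling out each state with default values and then imposing the intervention. Together the two lemmas give completeness, and with Proposition 4.2 they give Theorem 4.1.

## A Proofs

**Proof of Proposition 4.2:** D6⁺ is valid in acyclic GSEMs, because (1) is false when $X$ is the $\prec$-greatest element of $\vec Y$. The other axioms and MP are immediate from the definitions.

For D2⁺, suppose that the premise is valid in $\mathcal G^A$ and the conclusion is not. Then there are $M\in\mathcal G^A$, a context $\mathbf u$ with $(M,\mathbf u)\models\theta$, and an outcome $\mathbf v\in M(\mathbf u,I)$ satisfying $\psi$. By the premise, $a=\mathbf v[X]$ is not in $S$, so the conclusion does not mention $a$. Some named value is also unmentioned: $a$ itself if $\mathcal R(X)$ is finite, and all but finitely many otherwise. Hence $S$ contains an unmentioned value $b$.

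Let $\pi$ act on interventions and outcomes by exchanging $a$ and $b$ as values of $X$. Define $M'\in\mathcal G^A$ as follows.

- If C1 holds, then $\pi$ permutes $\mathcal I$. Put $M'(\cdot,J)=\pi M(\cdot,\pi J)$. This is $M$ with two values renamed, so it has the same properties as $M$.
- Otherwise $\mathrm{D3}\notin A$. Put $M'(\cdot,J)=M(\cdot,J)$ if $J$ sets $X$, and $M'(\cdot,J)=\pi M(\cdot,J)$ if not. This preserves the number of outcomes. It also preserves acyclicity, since variants set the same variables and so are treated alike.

No intervention $J$ in the conclusion sets $X$ to $a$ or $b$, so in both cases $M'(\mathbf u,J)=\pi M(\mathbf u,J)$ for these $J$. Moreover, $\pi$ preserves the truth of every event in the conclusion. Thus $(M',\mathbf u)\models\theta$, and $\pi\mathbf v\in M'(\mathbf u,I)$ satisfies $\psi\wedge X=b$. This contradicts the validity of the premise. ∎

**Proof of Lemma 4.3:** Write $\vdash$ for provability in $AX_A$. By D0, D7, D8, and MP, we may reason propositionally inside $[I]$. If a state $s$ satisfies a local event $\psi$, then $\psi$ follows propositionally from $\vec Z=s$ and finitely many of the events in D1. Hence

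$$\vdash[I](\vec Z=s\Rightarrow\psi)\quad\text{whenever }s\models\psi.\tag{2}$$

Suppose that $\theta\wedge\langle I\rangle\psi$ is local and consistent, and let $X\in\vec Z$. Then $\theta\wedge\langle I\rangle(\psi\wedge X=x)$ is consistent for some $x\in Q(X)$. Otherwise $\vdash\theta\Rightarrow[I](\psi\Rightarrow X\ne x)$ for all $x\in Q(X)$. Since $Q(X)$ includes a set $S$ of the kind required by D2⁺, we would get $\vdash\theta\Rightarrow[I]\neg\psi$, a contradiction. Treating the variables of $\vec Z$ in turn, we obtain a state $s$ such that $\theta\wedge\langle I\rangle(\psi\wedge\vec Z=s)$ is consistent. Call $s$ a *witness*. It satisfies $\psi$, since otherwise (2), applied to $\neg\psi$, would contradict consistency.

Now enumerate the local formulas of the form $\langle I\rangle\psi$ as $\langle I_n\rangle\psi_n$, $n\ge0$. Start with $\theta_0=\varphi$ and with every $G(I)$ empty. At stage $n$:

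- if $\theta_n\wedge\langle I_n\rangle\psi_n$ is inconsistent, let $\theta_{n+1}=\theta_n$;
- otherwise, choose a witness $s$, add it to $G(I_n)$, and let $\theta_{n+1}=\theta_n\wedge\langle I_n\rangle(\vec Z=s)$.

Each $\theta_n$ is local and consistent. Call $\chi$ *forced* if $\vdash\theta_n\Rightarrow\chi$ for some $n$. The forced formulas include $\varphi$ and all provable formulas, are closed under propositional consequence, and never include both a formula and its negation.

If $\langle I_n\rangle\psi_n$ is true in the final table $G$, then some $s\in G(I_n)$ satisfies $\psi_n$. Since $\langle I_n\rangle(\vec Z=s)$ is forced, so is $\langle I_n\rangle\psi_n$, by (2). If $\langle I_n\rangle\psi_n$ is false in $G$, then no witness was added at stage $n$, so its negation is forced.

Every local formula is equivalent, both provably and in $G$, to a Boolean combination of the formulas $\langle I_n\rangle\psi_n$. So every local formula false in $G$ has a forced negation. Hence every forced local formula is true in $G$. ∎

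**Proof of Lemma 4.4:** Let $G$ be such a table. Fix a default assignment $d$ to $\mathcal V$ such that $d[\vec Z]$ is a state.

We first associate a local intervention $\hat J$ with certain $J\in\mathcal I$, which we call *active*. If $A$ contains neither D3 nor D6⁺, the active interventions are those of $\varphi$, and $\hat J=J$. Otherwise, $J$ is active if it is close to some intervention $K$ of $\varphi$. In that case let $\hat J$ agree with $K$ outside $\vec Z$ and with $J$ on $\vec Z$, except that any value of $X\in\vec Z$ outside $Q(X)$ is replaced by $d[X]$. By (b), the choice of $K$ does not matter. By (c), C3, and C1, $\hat J$ is allowed. It is close to $K$ and uses only named variables and values, so it is named, and therefore local.

Let $H(J)=G(\hat J)$ if $J$ is active, and $H(J)=\{d[\vec Z]\}$ otherwise. In every context $\mathbf u$, define

$$M(\mathbf u,J)=\{\,d;s;J\ :\ s\in H(J)\,\}.$$

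These outcomes extend $J$, so $M$ is a GSEM. If $K$ occurs in $\varphi$, then $\hat K=K$, and by D4 no state in $G(K)$ conflicts with $K$. Hence $M(\mathbf u,K)[\vec Z]=G(K)$, and $(M,\mathbf u)\models\varphi$ by (a).

It remains to check the property corresponding to each axiom in $A$.

*D10(a) and D10(b).* The first says that each $G(I)$ is nonempty. The second, with $\psi$ taken to be $\vec Z=s$, says that each $G(I)$ has at most one element. Both properties pass to $M(\mathbf u,J)$, which is an image of $H(J)$.

For the other two axioms, observe that allowed interventions $J,J'$ that agree except at $X$ are either both active or both inactive, and that

$$H(J)=H(J')\quad\text{unless they are active and }X\in\vec Z.\tag{3}$$

*D3.* By C2, it suffices to consider allowed $J$ and $J'=J;X\gets x$, where $J$ does not set $X$. Suppose that $s\in H(J)$ and that $d;s;J$ gives $X$ the value $x$. Then $d;s;J=d;s;J'$, so we need only show that $s\in H(J')$. By (3), we may assume that $J$ is active and $X\in\vec Z$. Then $x=s[X]\in Q(X)$, so $\widehat{J'}=\hat J;X\gets x$. Now D3, with $\psi$ taken to be $\vec Z=s$, gives $s\in G(\widehat{J'})$.

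*D6⁺.* Every nonempty $\vec Y\subseteq\vec Z$ contains a variable $X$ such that

$$G(I)[\vec Y_{-X}]=G(I')[\vec Y_{-X}]\quad\text{for all local }X\text{-variants }I,I'.\tag{4}$$

Otherwise, for each $X\in\vec Y$, some local formula of the form (1) is true in $G$. The finitely many interventions and values in these formulas then determine a local instance of D6⁺ that is false in $G$, a contradiction.

Apply this with $\vec Y=\vec Z$, put the resulting variable last in $\vec Z$, remove it, and repeat. This orders $\vec Z$ so that (4) holds for each $X\in\vec Z$ with $\vec Z_{\prec X}$ in place of $\vec Y_{-X}$. Put the other variables after $\vec Z$, in any total order.

Let $J,J'$ be allowed $X$-variants. By (3) and (4), $H(J)[\vec Z_{\prec X}]=H(J')[\vec Z_{\prec X}]$. The restriction of $d;s;J$ to $\mathcal V_{\prec X}$ depends only on $s[\vec Z_{\prec X}]$ and on $J[\mathcal V_{\prec X}]$, which equals $J'[\mathcal V_{\prec X}]$. Hence $M(\mathbf u,J)[\mathcal V_{\prec X}]=M(\mathbf u,J')[\mathcal V_{\prec X}]$, and $M$ is acyclic. ∎

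## B Axiom D6⁺ and conditions C1–C3

The examples here explain the two repairs to HP's statement; the proof does not use them. Examples B.2 and B.3 together show that, with no condition on $\mathcal I$, the theorem fails for every $A$ containing D3 or D6⁺. Unless we say otherwise, there is one context, variables are binary, and everything is named.

**Example B.1 (the diamond in D6⁺):** Take variables $X,Y$, allow all interventions, and suppose that $A$ contains D6⁺ with a box in place of the diamond. The GSEM with no outcomes is coherent and acyclic but falsifies this axiom. So the system is unsound if $\mathrm{D10(a)}\notin A$.

Now suppose that $A$ contains D10(a) but not D10(b). Let the outcomes of $I$ be all its extensions other than $(1,1)$, except that setting both variables to 1 yields $(1,1)$. This GSEM is coherent, and every intervention has an outcome. It satisfies the box axiom, because any two $X$-variants have outcomes with the same value of $Y$, and symmetrically. It also satisfies

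$$\chi=\langle X\gets0\rangle(Y=1)\wedge[X\gets1](Y\ne1)\wedge\langle Y\gets0\rangle(X=1)\wedge[Y\gets1](X\ne1),$$

which no acyclic GSEM does. The class of GSEMs that validate the axioms is closed under renaming values, so the proof of Proposition 4.2 applies to it. Thus $\neg\chi$ is valid in $\mathcal G^A$ but not provable. ∎

**Example B.2 (C2):** Suppose that $\mathrm{D3}\in A$. Take variables $X,Y,T$, and allow $\emptyset$ and the four interventions that set exactly $X$ and $Y$. Then C1 and C3 hold. Every coherent GSEM satisfies

$$\langle\emptyset\rangle(X=0\wedge Y=0\wedge T=0)\Rightarrow\langle X\gets0;Y\gets0\rangle(T=0).$$

In each instance of D3 in $\mathcal L$, the intervention $I$ already sets the variable concerned, so the instance is valid in all GSEMs. Hence $AX_A$ is sound for $\mathcal G^{A-\{\mathrm{D3}\}}$. But the formula fails in the acyclic GSEM with unique outcomes in which $\emptyset$ yields $(0,0,0)$ and the other interventions yield $T=1$. So it is not provable. ∎

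**Example B.3 (C1, completeness):** Suppose that $A$ contains D6⁺ but not D3. Take variables $X,Y,T$, where $X$ has an infinite range that includes named values $0,1$ and an unnamed value $*$. Allow $T\gets0$, $T\gets1$, and the interventions setting $(X,Y)$ to

$$(0,0),\quad(*,0),\quad(*,1),\quad(1,1).$$

Then C2 and C3 hold. Let $\chi$ say that each of the four named interventions has an outcome, and that its outcomes all lie in $\{(0,0,0),(1,1,1)\}$.

In an acyclic model of $\chi$, the variable $T$ must come first. Consecutive interventions in the displayed list are variants, so all four yield the same values of $T$, contradicting $\chi$. Thus $\neg\chi$ is valid. Disallowing the two unnamed interventions changes neither the language nor the axiom system, but gives $\chi$ an acyclic model with unique outcomes. By Proposition 4.2, $\neg\chi$ is not provable. ∎

**Example B.4 (C1, soundness):** Suppose that $A$ contains D3 and D6⁺. Take variables $X,Y$ with $\mathcal R(X)=\{0,1,2\}$, and allow every intervention that does not set $X$ to 2. Let

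$$\theta=[X\gets0](Y\ne0)\wedge\langle Y\gets1\rangle(X=0)\wedge[Y\gets0](X\ne0).$$

The last two conjuncts say that $Y$ affects $X$, so D6⁺ gives $\vdash\theta\Rightarrow[X\gets1](Y\ne0)$. By D3, $\vdash\theta\Rightarrow[\emptyset](Y=0\Rightarrow X\ne x)$ for $x=0,1$. Then D2⁺ gives $\vdash\theta\Rightarrow[\emptyset](Y\ne0)$.

This formula fails in the GSEM with unique outcomes in which $\emptyset$ and $Y\gets0$ yield $(2,0)$, $Y\gets1$ yields $(0,1)$, and $X\gets x$ yields $(x,1)$. That GSEM is coherent, and is acyclic with $Y\prec X$. ∎

**Example B.5 (C3):** Let $A=\{\mathrm{D3},\mathrm{D10(a)},\mathrm{D10(b)}\}$. Take variables $X,Y$ and an unnamed variable $T$ with the single value $t$. Allow all nonempty interventions. Then C1 and C2 hold, and $\mathcal I$ is even closed under composition. Let

$$\chi=\bigwedge_{a\in\{0,1\}}\big([X\gets a](Y=a)\wedge[Y\gets a](X\ne a)\big).$$

In a model of $\chi$ in $\mathcal G^A$, let $\mathbf v$ be the outcome of $T\gets t$. By coherence, $\mathbf v$ and the outcome of $X\gets\mathbf v[X]$ are both outcomes of $X\gets\mathbf v[X];T\gets t$, so they are equal. Thus $\mathbf v[X]=\mathbf v[Y]$. The same argument for $Y$ gives $\mathbf v[X]\ne\mathbf v[Y]$. So $\neg\chi$ is valid.

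Removing $T$ from the signature changes neither the language nor the axiom system, but gives $\chi$ a coherent model with unique outcomes. By Proposition 4.2, $\neg\chi$ is not provable. ∎

## References

Galles, D.; and Pearl, J. 1998. An axiomatic characterization of causal counterfactuals. *Foundations of Science*, 3(1): 151–182.

Halpern, J. Y. 2000. Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 12: 317–337.

Halpern, J. Y.; and Peters, S. 2022. Reasoning about causal models with infinitely many variables. In *Proc. Thirty-Sixth AAAI Conference on Artificial Intelligence*. Full version: arXiv:2112.11362.

Henkin, L. 1949. The completeness of the first-order functional calculus. *Journal of Symbolic Logic*, 14(3): 159–166.

Ibeling, D.; and Icard, T. 2019. On open-universe causal reasoning. In *Proc. 35th Conference on Uncertainty in Artificial Intelligence*. arXiv:1907.02170.

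Peters, S.; and Halpern, J. Y. 2021. Causal modeling with infinitely many variables. arXiv:2112.09171.
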